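# The Exact Cost of Complementarization without Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the reduction of semi-competitive differential game logic $\mathsf{dGL}_{sc}$ to zero-sum differential game logic $\mathsf{dGL}$ can be improved. The reduction, called complementarization, writes every game twice, so a condition below $n$ nested tests is written $2^n$ times. This number is shown to be exactly optimal for *schematic* translations, which treat hybrid systems and atomic conditions as black boxes and add no variables. There is a semi-competitive schema of length $O(n)$, over $O(n)$ symbols, with one occurrence of a condition that every equivalent zero-sum schema contains at least $2^n$ times. The zero-sum schema may use all of Parikh's game logic and arbitrary Boolean connectives. For the coalition modality of three-player differential game logic, the exact number is $4^n$. The restriction to schematic translations is necessary: two auxiliary variables with finitely many values give a linear translation of all $\mathsf{dGL}_{sc}$ formulas with first-order evolution domain constraints.

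## 1 Introduction

Agents in a cyber-physical system are rarely strict opponents. Two vehicles may compete for the same lane and still agree that they should not collide. Butte and Platzer [7] describe such situations in the logic $\mathsf{dGL}_{sc}$, whose modality $\langle\alpha\rangle(P,Q)$ gives the players Angel and Demon separate goals $P$ and $Q$ in the hybrid game $\alpha$. They relate it to the zero-sum logic $\mathsf{dGL}$ [18] by *complementarization*: Angel wins iff she can reach $P$ against an adversary or both players can reach $P\land Q$ together.

Complementarization needs a competitive and a cooperative copy of $\alpha$. This duplication is one of the reasons given in [7] for having a separate logic. It also compounds. A controller may test whether a backup maneuver can still be won, and that maneuver may contain such a test itself. With $n$ levels of tests, the innermost condition is written $2^n$ times. But this is only the cost of one translation. Zero-sum formulas can merge branches by sequential composition and reuse games in loops, so another translation might be much shorter.

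This paper settles the question for *schematic* translations. Like complementarization, they do not look into the hybrid systems and atomic conditions of a formula, and they add no variables. They never need to copy the goals of a two-player modality (Lemma 1). In the worst case, however, not one of the $2^n$ copies of a nested test can be saved (Theorem 1). The same proof gives $4^n$ for three players and $2^{(N-1)n}$ for $N$ players. The hard formulas use new system symbols on each level.

The reason is that a loop has only one exit. A test that is evaluated in every round has to stay inside the loop, and the loops of different coalitions cannot be merged. Auxiliary variables remove this obstacle. If evolution domain constraints are first-order, two variables suffice for a translation of linear length (Theorem 3).

Section 2 discusses earlier work and Section 3 recalls the logics. Section 4 defines the hard formulas and states the main theorem, whose lower bound is established in Section 5. Section 6 gives the linear translation. Longer proofs are collected in the appendix.

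## 2 Related Work

Lower bounds on formula size are often proved by following a true and a false instance through the formula. The idea is due to Karchmer and Wigderson [14] and, in logic, to Adler and Immerman [2]. Hella and Vilander [13] give such games for modal logic and the $\mu$-calculus and use them to show that first-order logic is non-elementarily more succinct than both. The runs in Section 5 are based on this idea.

Berkholz, Kuske and Schwarz [3] prove that bi-implication makes modal logic exponentially more succinct. Pfau [17] extends this to CTL and concludes that sharing of subformulas makes both logics exponentially more succinct when bi-implication is absent. In these results, the gap comes from a connective that the target language lacks. The bound proved here allows all connectives. It also allows the programs, loops and dual operator of game logic [16], and it gives the exact number of copies.

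In structured programming, auxiliary variables can simulate arbitrary control flow [6], which is impossible without them [15]. Game logic has a related limit on its expressiveness [5], which Abou El Wafa and Platzer overcome by adding finite memory [1]. Ehrenfeucht and Zeiger [9] bound the size of regular expressions by forcing many nested loops, and the counting argument below has the same shape. Their expressions have neither tests nor a second player. The linear translation combines the flags of [6] with the known device of storing the polarity of a subformula in a variable [12].

The nearest results are the reductions of $\mathsf{dGL}_{sc}$ [7] and of three-player differential game logic $\mathsf{dGL}_3$ [8] to $\mathsf{dGL}$. They provide upper bounds, which this paper matches for schematic translations.

## 3 Preliminaries

A *schema* is a formula with *system symbols* $a$ in place of hybrid systems (hybrid games without $^d$) and *predicate symbols* $p$ in place of first-order formulas.

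**Definition 1 (Zero-sum schemas).** Zero-sum schemas and their games are given by
$$P ::= p \mid f(P_1,\dots,P_l) \mid \langle\alpha\rangle P, \qquad \alpha,\beta ::= a \mid {?P} \mid \alpha\cup\beta \mid \alpha;\beta \mid \alpha^d \mid \alpha^*,$$
where the *connective* $f$ is any Boolean function of any arity $l\ge0$.

This is Parikh's game logic with arbitrary connectives. The *length* of a schema is its number of symbol occurrences. A *structure* consists of a set of states, a transition relation for each system symbol and a set of states for each predicate symbol. The semantics is $[\![\langle\alpha\rangle P]\!]=\varsigma_\alpha([\![P]\!])$, where $\varsigma_a(X)$ is the set of states with an $a$-successor in $X$ and
$$\begin{aligned}
\varsigma_{?P}(X)&=[\![P]\!]\cap X, & \varsigma_{\alpha\cup\beta}(X)&=\varsigma_\alpha(X)\cup\varsigma_\beta(X),\\
\varsigma_{\alpha;\beta}(X)&=\varsigma_\alpha(\varsigma_\beta(X)), & \varsigma_{\alpha^d}(X)&=\varsigma_\alpha(X^{\mathsf C})^{\mathsf C}.
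\end{aligned}$$
The region $\varsigma_{\alpha^*}(X)$ is the least fixpoint of $Z\mapsto X\cup\varsigma_\alpha(Z)$. Demon's choice, loop and test are $\alpha\cap\beta\equiv(\alpha^d\cup\beta^d)^d$, $\alpha^\times\equiv((\alpha^d)^*)^d$ and ${!P}\equiv(?\neg P)^d$.

*Semi-competitive schemas* have the modalities $\langle\alpha\rangle(P,Q)$ and $[\alpha](P,Q)$ instead. Let $\alpha^{-d}$ be $\alpha$ with all dual operators outside of tests removed. By [7, Lemma 4], the semantics of $\mathsf{dGL}_{sc}$ satisfies
$$\begin{aligned}
\langle\alpha\rangle(P,Q)&\leftrightarrow\langle\alpha^{-d}\rangle(P\land Q)\lor\langle\alpha\rangle P,\\
[\alpha](P,Q)&\leftrightarrow\langle\alpha^{-d}\rangle(P\land Q)\lor\langle\alpha^d\rangle Q.
\end{aligned}\tag{1}$$
No other result of [7] is needed. In arbitrary structures, (1) serves as the definition.

In a game with players $1,\dots,N$, every choice, test, loop and system symbol is controlled by one player. For a coalition $T$, let $\alpha^T$ be the game in which Angel plays for the members of $T$ and Demon for everyone else. The *coalition modality* says that player 1 belongs to a winning coalition:
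$$\langle\alpha\rangle(P_1,\dots,P_N)\leftrightarrow\bigvee_{T\ni1}\langle\alpha^T\rangle\bigwedge_{i\in T}P_i.\tag{2}$$
For $N=2$, this is the first line of (1). For $N=3$, it is the $\mathsf{dGL}_3$ formula $\Diamond C_1{:}\,\langle\alpha\rangle(\Xi(P_1,P_2,P_3))$ by [8, Lemma 7 and Sublemma 1]. For $N>3$, it is a definition.

**Definition 2 (Schematic equivalence).** Two schemas are *equivalent* if they hold in the same states whenever their system symbols are replaced by hybrid systems and their predicate symbols by first-order formulas.

Every such replacement defines a structure. Hence schemas that agree in all structures are equivalent.

## 4 The Cost of Complementarization

### 4.1 Upper Bound

The equivalences (1) copy the game and one goal. The second copy of the goal can be avoided, because two games can share what follows them. The *depth* of an occurrence of a symbol is the number of modalities in whose game it lies.

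**Lemma 1 (Goal Sharing).** *Every semi-competitive schema has an equivalent zero-sum schema that contains $2^n$ copies of each system or predicate symbol occurrence of depth $n$. For length $\ell$ and maximal depth $n$, the result has length $O(2^n\ell)$.*

*Proof.* Working from the inside out, replace $\langle\alpha\rangle(P,Q)$ by $\langle(\alpha^{-d};?Q)\cup\alpha\rangle P$ and $[\alpha](P,Q)$ by $\langle(\alpha^{-d};?P)\cup\alpha^d\rangle Q$. This is correct by (1), and only the game is copied. ∎

Some tests can be shared in the same way. For example, $\langle\alpha;?R\rangle(\top,Q)$ is equivalent to $\langle(\alpha^{-d};?Q)\cup\alpha\rangle R$, which mentions $R$ once. The hard formulas therefore put their tests inside loops.

### 4.2 Hard Formulas

Let $\mathit{veto}\equiv{?\top}\cap{?\bot}$. An adversarial Demon uses this game to make Angel lose, whereas a cooperating Demon lets her pass. Let $\Phi_0\equiv r$ and
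$$\Phi_k\equiv\Big\langle\big(b_{k,1}\cup(\mathit{veto};b_{k,2})\big);\big(?\neg\Phi_{k-1};(a_{k,1}\cup(\mathit{veto};a_{k,2}))\big)^*\Big\rangle(p_1,p_2).$$
Angel takes one $b$-step and then $a$-steps until she is in her goal. Before each $a$-step she has to pass the test $\neg\Phi_{k-1}$. The systems with second subscript 2 need Demon's consent.

For $N$ players, let $m=2^{N-1}$. List the coalitions containing player 1 as $T_1,\dots,T_m$ such that $T_s\subseteq T_t$ implies $s\le t$. In the game $\mathit{veto}_s$, each member of $T_s\setminus\{1\}$ in turn chooses between the tests $?\top$ and $?\bot$ of player 1. Everything else is controlled by player 1:
$$\Phi_k\equiv\Big\langle\Big(\bigcup_{s}(\mathit{veto}_s;b_{k,s})\Big);\Big(?\neg\Phi_{k-1};\bigcup_s(\mathit{veto}_s;a_{k,s})\Big)^*\Big\rangle(p_1,\dots,p_N).$$
For $N=2$, this is the previous formula. Coalition $T_t$ passes $\mathit{veto}_s$ iff $T_s\subseteq T_t$. Let $A_{k,t}$ and $B_{k,t}$ be the choices among the $a_{k,s}$ and the $b_{k,s}$, respectively, with $T_s\subseteq T_t$. Then (2) gives
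$$\Phi_k\leftrightarrow\bigvee_{t=1}^m\langle B_{k,t}\rangle\Lambda_{k,t},\qquad\text{where }\Lambda_{k,t}\equiv\big\langle(?\neg\Phi_{k-1};A_{k,t})^*\big\rangle\bigwedge_{i\in T_t}p_i.\tag{3}$$
For fixed $N$, the schema $\Phi_n$ has length $O(n)$. It contains $r$ once, at depth $n$.

**Theorem 1 (Exact Cost).** *Let $N\ge2$ and $n\ge0$. The least number of occurrences of $r$ in a zero-sum schema equivalent to the $N$-player schema $\Phi_n$ is exactly $2^{(N-1)n}$.*

With Lemma 1, the worst-case length of schematic translations from $\mathsf{dGL}_{sc}$ to $\mathsf{dGL}$ is thus $2^{\Theta(\ell)}$. The theorem is proved at the end of Section 5.

### 4.3 A Separating Structure

The lower bound already holds in one structure $K_m$. It contains an infinite chain for each of the loops in (3). Every chain state has *twins*, which can make the same moves but fail the test of the loop. Almost all transitions are available from almost all states, so states are hard to tell apart.

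**Definition 3 (Structure $K_m$).** The states are

- a state $o$,
- *chain states* $g(k,s,i)$ with *level* $k\ge1$, *sort* $s\in\{1,\dots,m\}$ and *index* $i\ge1$,
- *twins* $g^1,\dots,g^m$ of each chain state $g$, with the level and index of $g$,
- *end states* $\tau_1,\dots,\tau_m$.

The state $o$ has index $\infty$. All states except the end states are *ordinary*. The symbol $r$ holds exactly in the twins of level 1, and $p_i$ holds exactly in the $\tau_s$ with $i\in T_s$.

Let $S_{k,s}$ consist of $o$, all chain states and twins of level greater than $k$, all twins of level $k$, and all chain states of level $k$ and sort less than $s$. There are two kinds of transitions:

- *Shared:* every ordinary state has an $a_{k,s}$-transition and a $b_{k,s}$-transition to every state in $S_{k,s}$.
- *Private:* $g(k,s,i)$ and its twins have an $a_{k,s}$-transition to $g(k,s,i-1)$, where $g(k,s,0)$ means $\tau_s$. For $k\ge1$, the twin $g(k+1,s,i)^j$ also has a $b_{k,j}$-transition to $g(k,j,i)$.

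All other symbols are interpreted as empty.

**Lemma 2 (Separation).** *Among the ordinary states of $K_m$, the schema $\Phi_k$ holds exactly in the twins of level $k+1$, and $\Lambda_{k,t}$ holds exactly in the chain states of level $k$ and sort $t$.*

The structure can be implemented by hybrid systems, so every schematic translation has to be correct in it.

**Lemma 3 (Realization).** *Equivalent schemas hold in the same states of $K_m$.*

Both lemmas are proved in Appendix A.1.

## 5 Lower Bound for Zero-sum Schemas

Fix a zero-sum schema $\Psi$, interpreted in $K_m$. Push its dual operators down to the system symbols using $\cap$, $^\times$ and $!$, as in [11]. This does not change the number of occurrences of $r$.

### 5.1 Flow Graphs

A *part* is an occurrence of a subformula or subgame in $\Psi$. The *nodes* are the parts that are not of the form $\alpha;\beta$ or $\langle\alpha\rangle P$, where $a^d$ counts as atomic. Let $M$ be the number of nodes. The nodes $a$ and $a^d$ are *modal*. The node $\alpha^*$ or $\alpha^\times$ is the *head* of that loop.

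The *entry* of $\alpha;\beta$ and of $\langle\alpha\rangle P$ is the entry of $\alpha$. Every other part is its own entry. Every game also has an *exit*:

- In $\langle\alpha\rangle P$, the exit of $\alpha$ is the entry of $P$.
- In $\alpha;\beta$, the exit of $\alpha$ is the entry of $\beta$, and $\beta$ has the exit of $\alpha;\beta$.
- Both alternatives of a choice have the exit of the choice.
- The exit of the body of a loop is the head of the loop.

Edges lead from each node to the entries of its immediate subparts. Modal nodes, tests and heads also have an edge to their exit. The following properties are immediate by induction on parts.

- **(G1)** An edge into a part from outside ends in its entry. If the part is an argument of a connective, the edge starts at that connective.
- **(G2)** No edge leaves a formula. An edge that leaves a game ends in its exit. The only edge that leaves a loop starts at its head.
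- **(G3)** The smallest part containing a closed walk of positive length is a loop. The walk visits the head of this loop and visits no connective.

A set $U$ of nodes of a part is *rooted* if each of its nodes can be reached from the entry of the part by a path within $U$. The next lemma shows that avoiding a rooted set only requires avoiding one of its nodes.

**Lemma 4 (Single Re-entry).** *Let $U$ be a nonempty rooted set in a loop $L$ and $q$ a node of $L$. All paths from $q$ that meet $U$ meet it first in the same node.*

### 5.2 Runs

The *evaluation game* has positions $(q,u)$ consisting of a node and a state. At a predicate symbol or connective, the play ends, and Angel wins iff the formula holds in $u$. Angel *owns* the nodes $a$, $\cup$, $^*$, $!$ and Demon owns $a^d$, $\cap$, $^\times$, $?$. The owner chooses an outgoing edge. At a modal node, the owner also chooses an $a$-successor as the new state and loses if there is none. An infinite play is lost by the owner of the outermost loop whose head is visited infinitely often.

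This is the usual model-checking parity game [4,10]: Angel wins from the entry of a formula in state $u$ iff the formula holds in $u$. Parity games are positionally determined on arbitrary graphs, that is, every position is won by one player, and each player has one positional strategy that wins from all of their winning positions [10,19]. Fix such strategies. The *value* $V(q,u)$ is 1 if Angel wins from $(q,u)$ and 0 otherwise.

**Definition 4 (Runs).** A *configuration* is a triple $(q,u,v)$ with $V(q,u)\ne V(q,v)$. The states $u$ and $v$ are its first and second *coordinate*. If $q$ has an owner, the coordinate at which the owner wins *leads*. A *run* is a sequence of configurations connected by the following steps.

- At a connective, go to the entry of an argument that holds in exactly one of $u$ and $v$.
- At a non-modal node with an owner, take the edge that the owner's strategy chooses in the leading state.
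- At a modal node, go to the exit. The leading state is replaced by the successor that the owner's strategy chooses. The other state is replaced by any of its successors under the same symbol, called the *answer*.

The answers are the only freedom that the lower bound uses.

**Lemma 5 (Runs).**

1. *A step from a node with an owner preserves the values of both coordinates, for every answer.*
2. *In a modal step, the leading state moves to a state that is not a successor of the other state under that symbol. If both are ordinary, it therefore takes a private transition.*
3. *From every configuration, finitely many non-modal steps lead to a modal node or a predicate symbol.*

A finite schema can follow a long chain only by using a loop.

**Definition 5 (Cycles).** A *cycle of level $k$* is a run of positive length that starts and ends in the same modal node and has the following form for some sort $s$. One coordinate consists of chain states of level $k$ and sort $s$ and leads in every modal step. The other coordinate is a constant state in $S_{k,s}$. The *height* of the cycle is the least index of its states. Its *loop* is the one given by (G3).

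**Lemma 6 (Descent).** *Consider a configuration whose coordinates are, in either order, $g(k,s,i)$ with $i>M$ and a state $w\in S_{k,s}$ that does not satisfy $r$. Answer with $w$ as long as the chain state leads at modal nodes. After at most $M$ modal steps, the run has completed a cycle of level $k$ or has reached a modal node at which $w$ leads. The second case is impossible for $w=o$.*

Lemmas 4 to 6 are proved in Appendix A.2.

### 5.3 Disjoint Loops

The loop of a cycle has to distinguish a chain state from each of its $m$ twins. To do so, it has to follow $m$ chains of the next lower level. The difficulty is that the resulting runs might merge or leave the loop. By Lemma 4, each new run can return to the earlier ones in only one node. That node already distinguishes two states of an earlier run. The new run uses this to choose answers that the node cannot distinguish from the leading state, so it never gets there.

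**Lemma 7 (Branching).** *Let $L$ be the loop of a cycle of level $k$ and height $h$.*

1. *If $k=1$, then $r$ occurs in $L$.*
2. *If $k\ge2$ and $h>m(M+1)$, then $L$ properly contains $m$ pairwise disjoint loops. Each is the loop of a cycle of level at least $k-1$ and height at least $h-m(M+1)$.*

The proof is in Appendix A.3.

**Theorem 2 (Lower Bound).** *If a zero-sum schema $\Psi$ distinguishes $o$ from $g(n+1,1,i)$ in $K_m$ for all $i\ge1$, then $r$ occurs in $\Psi$ at least $m^n$ times.*

*Proof.* Suppose a loop with $e$ nodes is the loop of a cycle of level $k$ and height greater than $e\,m(M+1)$. Then it contains $r$ at least $m^{k-1}$ times, by induction on $e$. For $k=1$, this is Lemma 7(1). For $k\ge2$, Lemma 7(2) gives $m$ disjoint loops with fewer nodes. The induction hypothesis applies to each of them and gives at least $m^{k-2}$ occurrences.

Now choose $i>M+M\,m(M+1)$ and apply Lemma 6 at the entry of $\Psi$ to the states $g(n+1,1,i)$ and $o$. This gives a cycle of level $n+1$ and height greater than $M\,m(M+1)$. ∎

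*Proof of Theorem 1.* Unfolding (3) gives an equivalent zero-sum schema with $m^n$ occurrences of $r$. Conversely, let $\Psi'$ be a zero-sum schema equivalent to $\Phi_n$. By Lemma 3, the two agree in $K_m$. Since $T_1=\{1\}$, the schema
$$\Psi\equiv\langle(?\neg\Psi';a_{n+1,1})^*\rangle p_1$$
agrees with $\Lambda_{n+1,1}$ in $K_m$. By Lemma 2 and Theorem 2, it contains $r$ at least $m^n$ times. All these occurrences are in $\Psi'$. ∎

For $N=2$, the unfolding of (3) has no dual operator and only $O(n)$ distinct subformulas and subgames. This gives a consequence outside of hybrid games.

**Corollary 1 (Sharing).** *There are formulas of propositional dynamic logic with $O(n)$ distinct subformulas and subprograms for which every game logic formula that is equivalent over Kripke structures has length at least $2^n$, whichever Boolean connectives it uses.*

## 6 Linear Translation with Auxiliary Variables

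A hybrid game can record in a variable whether the players cooperate. One copy of the game then serves both cases. The translation uses fresh variables $y$ and $z$. The variable $y$ stores the latest decision. The value $\mu\in\{\pm1,\pm2\}$ of $z$ selects the version $\alpha_\mu$ of a game that is played:
$$\alpha_1\equiv\alpha,\qquad\alpha_2\equiv\alpha^{-d},\qquad\alpha_{-1}\equiv\alpha^d,\qquad\alpha_{-2}\equiv(\alpha^{-d})^d.$$
Decisions are handed to Angel if $z>0$ and to Demon if $z<0$, using these abbreviations:
$$\begin{aligned}
\mathrm{own}(\beta)&\equiv(?z>0;\beta)\cup(?z<0;\beta^d)\\
\mathrm{pick}&\equiv\mathrm{own}(y:=0\cup y:=z)\\
\mathrm{sel}(\beta,\gamma)&\equiv\mathrm{pick};\big((?y=0;\beta)\cup(?y\ne0;\gamma)\big)\\
\mathrm{neg}&\equiv z:=-z\\
\mathrm{flip}&\equiv(?z^2=1;\mathrm{neg})\cup{?z^2\ne1}\\
\mathrm{mode}&\equiv\big((?z>0;z:=1)\cup(?z<0;z:=-1)\big);\mathrm{own}(z:=z\cup z:=2z)\\
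\mathrm{while}_A(C,\beta)&\equiv(?C;\beta)^*;?\neg C\\
\mathrm{while}_D(C,\beta)&\equiv\mathrm{while}_A(C,\beta^d)^d
\end{aligned}$$
Since $[\alpha](P,Q)$ is equivalent to $\langle\alpha^d\rangle(Q,P)$, formulas can be written with $\neg$, $\lor$, $\exists$ and Angel's modality at linear cost. Both formulas and games are translated to games:
$$\begin{aligned}
\overline{e\ge\tilde e}&\equiv\mathrm{own}\big(?e\ge\tilde e;(?\bot)^d\big) &\overline{x:=e}&\equiv x:=e\\
\overline{\neg P}&\equiv\mathrm{neg};\overline P &\overline{x'=f(x)\,\&\,Q}&\equiv\mathrm{own}(x'=f(x)\,\&\,Q)\\
\overline{P\lor Q}&\equiv\mathrm{sel}(\overline P,\overline Q) &\overline{\alpha\cup\beta}&\equiv\mathrm{sel}(\overline\alpha,\overline\beta)\\
\overline{\exists xP}&\equiv\mathrm{own}(x'=1\cup x'=-1);\overline P &\overline{\alpha;\beta}&\equiv\overline\alpha;\overline\beta\\
\overline{?Q}&\equiv\mathrm{neg};\mathrm{sel}\big((\mathrm{neg};\overline Q),\mathrm{neg}\big) &\overline{\alpha^d}&\equiv\mathrm{flip};\overline\alpha;\mathrm{flip}
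\end{aligned}$$
$$\begin{aligned}
\overline{\langle\alpha\rangle(P,Q)}&\equiv\mathrm{mode};\overline\alpha;\big(?z^2=1\cup(?z^2=4;\overline{?Q})\big);\overline P\\
\overline{\alpha^*}&\equiv\mathrm{pick};\mathrm{while}_A\big(y\ne0,\ \big(y:=-1;\mathrm{while}_D(y<0,\ (\overline\alpha;\mathrm{pick}))\big)\big)
\end{aligned}$$
In the last line, the outer loop does the repeating if $z>0$, and the inner loop does it if $z<0$. So the correct player loses an infinite repetition although the body is written once.

**Theorem 3 (Linear Translation).** *Let $P$ be a $\mathsf{dGL}_{sc}$ formula with first-order evolution domain constraints that does not mention $y$ or $z$. The $\mathsf{dGL}$ formula $\langle z:=1;\overline P\rangle\top$ holds in the same states as $P$, and its length is linear in that of $P$. The variables $y$ and $z$ are only assigned values in $\{0,\pm1,\pm2\}$.*

The proof is in Appendix A.4.

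## 7 Conclusion

This paper shows that one copy of the game per coalition is the exact worst-case cost of reducing semi-competitive and coalition modalities to zero-sum ones schematically. The cost multiplies over nested tests, and neither loops nor additional connectives reduce it. For $\mathsf{dGL}_{sc}$ with first-order evolution domain constraints, it drops to a constant factor once two finite-valued variables may be added.

The results concern the length of formulas and leave the length of proofs open. It also remains to find the exact cost for a fixed number of system symbols and for source formulas without loops.

## A Appendix

### A.1 The Structure $K_m$

**Proof of Lemma 2.** The proof is by induction on $k$. The claim for $\Phi_0\equiv r$ holds by definition. Assume the claim for $\Phi_{k-1}$.

End states have no outgoing transitions. So an ordinary state satisfies $\Lambda_{k,t}$ iff an $A_{k,t}$-path without twins of level $k$ leads from it to some $\tau_s$ with $T_t\subseteq T_s$. Each $g(k,t,i)$ has such a path along its chain.

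Conversely, take any such path. Its last transition is labeled $a_{k,s}$, so $T_s\subseteq T_t$ and hence $s=t$. Since twins of level $k$ are excluded, this transition starts in $g(k,t,1)$. All symbols in $A_{k,t}$ and $B_{k,t}$ have a sort $s\le t$, and $g(k,t,i)\notin S_{k,s}$ for $s\le t$. So their transitions into $g(k,t,i)$ are private. The predecessor of $g(k,t,i)$ on the path, if there is one, is therefore $g(k,t,i+1)$. This proves the claim for $\Lambda_{k,t}$.

For the same reason, the ordinary states satisfying $\langle B_{k,t}\rangle\Lambda_{k,t}$ are the twins $g(k+1,s,i)^t$. The claim for $\Phi_k$ follows from (3). ∎

**Proof of Lemma 3.** Encode states in four variables: $o$ as $(0,0,0,0)$, $\tau_s$ as $(0,s,0,0)$, $g(k,s,i)$ as $(k,s,i,0)$ and $g(k,s,i)^j$ as $(k,s,i,j)$. On quadruples of natural numbers, each predicate and each transition relation of $K_m$ is defined by a quantifier-free formula.

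Replace each predicate symbol by its formula. Replace each system symbol by the following hybrid system. It guesses a quadruple in four scratch variables, using $u:=0;(u:=u+1)^*$ for each. It then tests the formula for the transition relation, copies the quadruple to the state variables and resets the scratch variables to 0.

The codes, with all other variables 0, form a copy of $K_m$ that no transition leaves. So after this replacement, a schema holds in a code iff it holds in the corresponding state of $K_m$. ∎

### A.2 Flow Graphs and Runs

**Proof of Lemma 4.** Let $\gamma$ be any part and $U$ a rooted set in $\gamma$, possibly empty. Let $U^+$ be $U$ together with the exit of $\gamma$ if $\gamma$ is a game, and $U^+=U$ otherwise. It is shown by induction on $\gamma$ that all paths from a node $q$ of $\gamma$ that meet $U^+$ meet it first in the same node.

This is trivial if $U=\emptyset$ or $q\in U$. Otherwise, the entry of $\gamma$ is in $U$, and $q$ lies in an immediate subpart $\gamma'$. By (G1), the intersection of $U$ with any subpart is rooted in that subpart. There are three cases.

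1. $\gamma'$ is a formula. No path leaves it, so the induction hypothesis gives the claim.
2. $\gamma'$ is an alternative of a choice, the second game of a sequence or the body of a loop. Its exit is in $U^+$, so the induction hypothesis gives the claim.
3. $\gamma'$ is the game $\alpha$ in $\alpha;\beta$ or $\langle\alpha\rangle P$. The paths in question meet $U\cap\alpha$ or the exit of $\alpha$, and by the induction hypothesis they do so first in the same node. If that node is in $U\cap\alpha$, the claim follows. Otherwise it is the entry of $\beta$ or $P$, and the induction hypothesis is applied again to that part and its entry.

Finally, a path can leave $L$ only from the head, which is in $U$. So for $\gamma=L$, the first node in $U^+$ belongs to $U$. ∎

**Proof of Lemma 5.** In the leading state, the owner follows a winning strategy and so still wins after the step. In the other state, the owner loses and so loses after every move. This proves (1). It also proves (2), since a common successor would be both won and lost by the owner.

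For (3), suppose there is an infinite run without modal steps. By (G3), it visits each connective at most once. After the last connective, its coordinates give two infinite plays with the same sequence of nodes. One starts in a winning position of Angel and follows her strategy, and the other does the same for Demon. This is impossible because the winner of an infinite play depends only on its nodes. ∎

**Proof of Lemma 6.** No predicate symbol holds in a chain state or in $w$. By Lemma 5(3), the run therefore always reaches a next modal node. If the chain state leads there, it takes its only private transition by Lemma 5(2). This transition is labeled $a_{k,s}$ and decreases the index by one. The answer $w$ is allowed since $w\in S_{k,s}$. As $i>M$, no end state is reached within $M$ modal steps.

If $w$ does not lead before, the run visits $M+1$ modal nodes in this way. Two of them coincide, which gives a cycle. The state $o$ never leads at a modal node because it has no private transition. ∎

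### A.3 Proof of Lemma 7

Runs are symmetric in their coordinates. So assume that the first coordinate of the cycle consists of the chain states, of level $k$ and sort $s$, and that the second is $w_0\in S_{k,s}$.

**Step 1: The twins are examined inside $L$.** The cycle visits no connective. By Lemma 5(1), the same player $\Pi$ wins at $w_0$ in all of its configurations. At the nodes owned by $\Pi$, the state $w_0$ leads, so the cycle follows the strategy of $\Pi$ there. Repeating the second coordinate of the cycle forever thus gives a play won by $\Pi$. The outermost loop whose head it visits infinitely often is $L$. Hence $\Pi$ does not own $L$, and the chain state leads whenever the cycle is at the head of $L$.

Fix such a visit, and let $g=g(k,s,i)$ be the chain state at that time. The cycle stays in $L$, so:

> (∗) The owner of $L$ wins at its head in state $g$, and the owner's strategy enters the body there.

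The last modal step of the cycle before this visit ends in a configuration $(q_0,g,w_0)$. Each twin $g^j$ is in $S_{k,s}$, so it is an allowed answer in that step. Hence $(q_0,g,g^j)$ is a configuration. Continue it by non-modal steps to a modal node or predicate symbol $q_j$, and call this run *probe $j$*. By (∗) and (G2), no probe leaves $L$.

If $k=1$, then $g$ and $g^j$ have the same successors. So $q_j$ is not modal by Lemma 5(2), and it must be an occurrence of $r$. This proves part 1.

From now on, let $k\ge2$ and $h>m(M+1)$. No predicate symbol distinguishes $g$ from $g^j$, so $q_j$ is modal. The transitions of the two states differ only in the private $b_{k-1,j}$-transition of $g^j$. By Lemma 5(2), the twin $g^j$ leads at $q_j$ and moves to $g(k-1,j,i)$. Let $q_j'$ be the exit of $q_j$. It lies in $L$ by (G2).

**Step 2: The probes are extended without meeting.** Let $U_0$ be the set of nodes of the cycle and of all probes. Let $h_j=h-j(M+1)$. For $j=1,\dots,m$ in turn, probe $j$ will be continued by its modal step and a run $\rho_j$ that starts at $q_j'$. The set $U_j$ consists of $U_{j-1}$ and the nodes of $\rho_j$. The run $\rho_j$ will have these properties:

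- (a) It avoids $U_{j-1}$ and ends with a cycle of level at least $k-1$.
- (b) All its states have index at least $h_j$.
- (c) Its second coordinate is always $o$ or a chain state of level $k-1$ and sort $j$.

The head of $L$ is in $U_0$. So (a) implies that $\rho_j$ stays in $L$, and every $U_j$ is rooted in $L$. Suppose that $\rho_1,\dots,\rho_{j-1}$ have been constructed, and let $\varepsilon=V(q_j,g^j)$.

*The re-entry node.* Suppose that some path from $q_j'$ meets $U_{j-1}$. By Lemma 4, all such paths meet it first in the same node $q^*$. They visit no connective before $q^*$. Indeed, consider a connective in $L$ that is not in $U_{j-1}$. Its formula contains no node of $U_{j-1}$, by (G1) and rootedness, and cannot be left, by (G2).

*Claim.* One of the runs constructed so far, including the cycle and the probes, has a configuration $(q^*,u,v)$ with $V(q^*,v)=\varepsilon$.

Say that two nodes are in the same *block* if they lie in the same arguments of connectives. By (G1) and (G2), a path changes its block exactly in the steps from connectives. It then arrives at the entry of an argument and never returns to the previous block. In particular, $q^*$ is in the block of $q_j$. Let $q^\circ$ be the first node of probe $j$ in this block. It is $q_0$ or the entry through which every path from another block enters this block. Lemma 5(1), applied to probe $j$, gives $V(q^\circ,g)=1-\varepsilon$.

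If $q^*$ is on the cycle, then $q^\circ=q_0$, and the cycle passes through $q^\circ$ with first coordinate $g$. Otherwise, $q^*$ is on a probe or on an extension $\rho_l$ with $l<j$. That probe, together with its extension if there is one, is a run starting at $q_0$, so it passes through $q^\circ$. It does so during the probe, because $q^\circ\in U_0$ and extensions avoid $U_0$. Its first coordinate at $q^\circ$ is therefore $g$ as well.

In both cases, the second coordinate has value $\varepsilon$ at $q^\circ$. There is no step from a connective between $q^\circ$ and $q^*$, so it has value $\varepsilon$ at $q^*$. This proves the claim.

*Choice of the answer.* If $q^*$ does not exist or $V(q^*,o)=\varepsilon$, let $w=o$. Otherwise, let $w$ be the state $v$ of the claim. If $q^*$ exists, this ensures
$$V(q^*,w)=\varepsilon,\qquad\text{and}\qquad V(q^*,o)=1-\varepsilon\ \text{ if }w\ne o.\tag{4}$$
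By (c), the state $w$ is $o$, $w_0$, a twin of $g$, or a chain state of level $k-1$ and sort less than $j$. So $w\in S_{k-1,j}$, and $w$ does not satisfy $r$. Its index is at least $h_{j-1}$, which is greater than $M+1$. Its private transitions lead to chain states of level at least $k-1$ and index at least $h_{j-1}-1$.

*The run.* Answer the modal step at $q_j$ with $w$. This gives the configuration $(q_j',w,g(k-1,j,i))$. In the *first phase*, continue as in Lemma 6, and stop if a cycle is completed. Otherwise $w\ne o$, and $w$ leads at a modal node. It takes a private transition, which is answered with $o$. In the *second phase*, apply Lemma 6 to the resulting chain state and $o$. This completes a cycle.

In both cases, the cycle has level at least $k-1$. All indices are at least $h_{j-1}-1-M=h_j$, which is (b). Property (c) holds by construction.

Suppose that $\rho_j$ meets $U_{j-1}$. Then it does so first in $q^*$ and visits no connective before. By Lemma 5(1), its first coordinate has value $1-\varepsilon$ at $q^*$ and its second has value $\varepsilon$. In the first phase, the first coordinate is $w$. In the second phase, the second coordinate is $o$ and $w\ne o$. Both contradict (4). This proves (a).

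**Step 3: The loops are disjoint.** Let $L_j$ be the loop of the cycle at the end of $\rho_j$. Its head is on $\rho_j$, so it is a node of $L$ outside $U_{j-1}$. Hence $L_j$ is properly contained in $L$. By (G1) and rootedness, $L_j$ contains no node of $U_{j-1}$.

Let $l<j$. The head of $L_l$ is in $U_{j-1}$, so $L_j$ does not contain $L_l$. The node $q_j$ is in $U_0$ and hence outside $L_l$. The run $\rho_j$ continues from $q_j$ and avoids the head of $L_l$, so it never enters $L_l$ by (G1). Thus $L_l$ does not contain $L_j$ either. Two parts are nested or disjoint, so $L_l$ and $L_j$ are disjoint. By (b), all $m$ cycles have height at least $h-m(M+1)$. ∎

### A.4 Proof of Theorem 3

Each clause of the translation uses the translation of each immediate subformula and subgame once. Only atomic formulas, differential equations with their first-order constraints, and games of constant length are doubled by $\mathrm{own}$. So the length is linear. The assignment $z:=2z$ is only executed when $z=\pm1$. Hence $z$ stays in $\{\pm1,\pm2\}$, and $y$ is only assigned values in $\{0,\pm1,\pm2\}$.

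For a set $X$ of states that does not depend on $y$, let $X_\mu$ be the set of states over the original variables that belong to $X$ when $z=\mu$. The following is shown by simultaneous induction on formulas $P$ and games $\alpha$, for all such $X$ and all $\mu\in\{\pm1,\pm2\}$. The regions $\varsigma_{\overline\alpha}(X)$ and $\varsigma_{\overline P}(X)$ do not depend on $y$, and
$$\varsigma_{\overline\alpha}(X)_\mu=\varsigma_{\alpha_\mu}(X_\mu),\qquad\varsigma_{\overline P}(X)_\mu=\begin{cases}[\![P]\!]&\text{if }\mu>0,\\ [\![P]\!]^{\mathsf C}&\text{if }\mu<0.\end{cases}$$
Tests in $\alpha_\mu$ are evaluated by their $\mathsf{dGL}_{sc}$ truth sets. The theorem is the case $\mu=1$.

The game $\mathrm{own}(\beta)$ acts as $\beta$ for $\mu>0$ and as $\beta^d$ for $\mu<0$. Accordingly, $\mathrm{sel}$ forms the union of two regions that do not depend on $y$ if $\mu>0$, and their intersection if $\mu<0$.

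1. This gives the cases of atomic formulas, $\lor$, $\exists$, differential equations and choices. Negation, assignments and sequences are immediate.

2. For a test, the first $\mathrm{neg}$ hands the selection to the other player, and both branches restore $z$. The result is $[\![Q]\!]\cap X_\mu$ for $\mu>0$ and $[\![Q]\!]^{\mathsf C}\cup X_\mu$ for $\mu<0$.

3. For the dual game, $(\alpha^d)_\mu$ has the winning regions of $\alpha_{-\mu}$ if $\mu=\pm1$ and of $\alpha_\mu$ if $\mu=\pm2$. The first $\mathrm{flip}$ selects this version and the second restores $z$.

4. For a modality and $\mu>0$, Angel chooses between $z=1$ and $z=2$. By the induction hypothesis, the region is $\varsigma_\alpha([\![P]\!])\cup\varsigma_{\alpha^{-d}}([\![P\land Q]\!])$, as required by (1). For $\mu<0$, Demon chooses between $z=-1$ and $z=-2$. The region is then the intersection of the complements of these two sets.

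5. For a loop, the region of $\mathrm{pick}$ never depends on $y$. So the induction hypothesis applies to $\overline\alpha$ in $\overline\alpha;\mathrm{pick}$, and each value $\mu$ of $z$ can be treated separately. Let $F=\varsigma_{\alpha_\mu}$, and write $Z^c$ for the slice $y=c$ of a set $Z$. For a goal $Z$, the region of the inner loop is the greatest $Y$ with
$$Y^c=Z^c\ \ (c\ge0),\qquad Y^c=F(\varsigma_{\mathrm{pick}}(Y))\ \ (c<0).$$
The region of the outer loop is the least $Z$ with $Z^0=X_\mu$ and $Z^c=Y^{-1}$ for $c\ne0$.

   If $\mu>0$, then $\varsigma_{\mathrm{pick}}(Y)=Z^0\cup Z^\mu$. So $Z^\mu$ is the least fixpoint of $E\mapsto F(X_\mu\cup E)$. The initial $\mathrm{pick}$ yields $X_\mu\cup Z^\mu$, which is the least fixpoint of $R\mapsto X_\mu\cup F(R)$.

   If $\mu<0$, then $\varsigma_{\mathrm{pick}}(Y)=Z^0\cap Y^\mu$ and $Y^\mu=Y^{-1}$. So $Z^\mu$ is the greatest fixpoint of $E\mapsto F(X_\mu\cap E)$. The initial $\mathrm{pick}$ yields $X_\mu\cap Z^\mu$, which is the greatest fixpoint of $R\mapsto X_\mu\cap F(R)$.

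   In both cases, the result is $\varsigma_{(\alpha^*)_\mu}(X_\mu)$. ∎
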